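# On the Cost of Bounded Rationality Under Private Signals: Two Routes Versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** On parallel roads with public signals, drivers who tolerate a delay of $\epsilon$ cost a benevolent planner at most $\epsilon$ in average travel time. We ask what they cost a planner who sends private signals and is free to redesign them against the worst Boundedly Rational User Equilibrium. We consider a single trip, finitely many states and finite signaling schemes. On two roads, if the Beckmann potential has condition number at most $\kappa$ jointly over all states, the loss is at most $(\sqrt\kappa/4+4)\epsilon$, and the leading term is exact. To obtain this guarantee, we rewrite any scheme as a public announcement followed by one private bit. Route recommendations, in contrast, may all lose order $\sqrt\epsilon$. With three routes, no such factor exists, whichever scheme is used. This holds for parallel roads with piecewise affine costs of slopes arbitrarily close to $1$, and for the Wheatstone network with affine costs of known slopes. Over either class, the worst-case loss is of order $\sqrt\epsilon$.

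## 1. Introduction

Drivers who each take a fastest route settle into a User Equilibrium (UE), a notion due to Wardrop (1952). Such flows minimize a convex potential (Beckmann et al., 1956) but generally not the total travel time. When road conditions are random, a planner who observes them can narrow this gap by choosing what to disclose, in the manner of Kamenica and Gentzkow (2011). Private signals are especially useful, since they can divert a few drivers without alerting the others (Das et al., 2017; Tavafoghi and Teneketzis, 2017; Zhu and Savla, 2022). For exact time-minimizers, it suffices to recommend routes that drivers are willing to follow (Bergemann and Morris, 2016; Koessler et al., 2025).

Real drivers are less exact. In the model of Di et al. (2013), they accept any route within $\epsilon$ of the fastest, and the resulting flows are called $\epsilon$-BRUE, for Boundedly Rational User Equilibria. Massicot and Langbort (2024) brought this model to the design of public signals. They showed that the planner loses at most $\epsilon$ per driver on parallel roads. On a general network the loss is, to first order, at most $\epsilon$ times a factor that depends only on the graph. They left private signals for future work, observing that the revelation principle is no longer available.

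Existing results on approximate behavior do not settle that case. For a single receiver, a linear loss is known when every action can be made strictly optimal by some margin, with a constant that blows up as the margin vanishes (Gan et al., 2023; Lin and Chen, 2024). Direct recommendations are also known to be suboptimal there (Yang and Zhang, 2024). For crowds with a strictly convex potential, Koessler et al. (2025) implement a target outcome to any accuracy in all approximate equilibria, once the tolerance is small enough. Hu and Ferguson (2026) bound the local cost of making recommendations robust to misspecified priors, under constraint qualifications. Without uncertainty, Cheng and Jiang (2026) prove a tight square-root law for multiplicative tolerances, over all networks with polynomial costs. For a single trip, however, that rate requires networks of growing size (Kleer and Schäfer, 2017).

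In this article, we ask whether a planner who may use *any* private scheme can keep the loss linear in $\epsilon$, with a factor that depends only on the graph and the slopes of the costs. We find that the answer changes between two routes and three.

On two roads the answer is yes, with no margin assumption and no dependence on the prior or the number of states. The best factor is $\sqrt\kappa/4+O(1)$, where $\kappa$ is the condition number of the potential. Unlike its public counterpart, it therefore depends on the costs. It cannot be reached by recommending routes, and we give an explicit scheme that reaches it. On three routes the answer is no. We construct networks with bounded slopes on which every scheme loses $M\epsilon$, for $M$ as large as we please and all $\epsilon$ up to order $M^{-2}$. The order of this range is the largest possible.

Section 2 sets up the model. Section 3 treats two roads and Section 4 treats three routes. The main text gives the constructions and the ideas behind them, and the proofs are in the appendix.

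## 2. Formal model

### 2.1 Stochastic networks

A unit mass of drivers crosses a directed graph from one origin to one destination. We write $\mathcal P$ for the set of simple paths, or *routes*, and $\mathcal F$ for the simplex of flows on $\mathcal P$. A flow $f$ loads edge $e$ with $f_e=\sum_{P\ni e}f_P$.

A state $\omega$ is drawn from a prior $\nu$ on a finite set $\Omega$. Each edge has a continuous nondecreasing cost $c_e(\cdot,\omega)\colon[0,1]\to\mathbb R_+$, whose difference quotients we call its *slopes*. Leaving $\omega$ implicit, the route costs, social cost and Beckmann potential are
$$
c_P(f)=\sum_{e\in P}c_e(f_e),\qquad \Psi(f)=\langle c(f),f\rangle,\qquad \Phi(f)=\sum_e\int_0^{f_e}c_e(x)\,\mathrm dx .
$$
Inner products and Euclidean norms are taken over edges.

**Definition 1.** A stochastic network is *$\kappa$-conditioned* if there is $k>0$ such that, in every state and for all $f,g\in\mathcal F$,
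$$
k\|f-g\|^2\le\langle c(f)-c(g),f-g\rangle\le\kappa k\|f-g\|^2 .
$$

This holds in particular when all slopes lie in $[k,\kappa k]$. The definition places no restriction on the free-flow times or the prior.

### 2.2 Private signals and Boundedly Rational User Equilibria

A *scheme* $S$ has finitely many *scenarios* $\theta$, with probabilities $\pi_\theta>0$. Each scenario specifies a state $\omega_\theta$, whose law must be $\nu$. Several scenarios may share a state, so the planner can randomize. There are finitely many *messages* $m$. In scenario $\theta$, a share $q_m(\theta)$ of the drivers receives $m$, with $\sum_mq_m(\theta)=1$.

Drivers know the scheme and see only their own message. We discard messages that are never sent, and write
$$
w_m=\mathbb E[q_m]>0,\qquad \mathbb E[X\mid m]=\mathbb E[q_mX]/w_m .
$$
The scheme is *public* if all shares are $0$ or $1$. Schemes that address fixed populations separately, as in Wu et al. (2021), are covered by including the population in the message.

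A *strategy* assigns a split $\sigma_m\in\mathcal F$ to each message. It induces the random flow $f=\sum_mq_m\sigma_m$.

**Definition 2.** A strategy $\sigma$ with flow $f$ is an *$\epsilon$-BRUE* of $S$ if, for all messages $m$ and routes $P,Q$,
$$
\sigma_{mP}>0\ \Longrightarrow\ \mathbb E[c_P(f)\mid m]\le\mathbb E[c_Q(f)\mid m]+\epsilon .
$$
A $0$-BRUE is a UE.

We will use the following standard facts. The first adapts to messages the familiar link between approximate equilibria and perturbed costs (Kleer and Schäfer, 2017; Takalloo and Kwon, 2020).

**Lemma 3.** Fix a scheme.

1. Let $r_{mP}$ be real numbers, called *biases*, with $r_{mP}-r_{mQ}\le\epsilon$ for all $m,P,Q$. There is a strategy, with flow $f$, such that each $\sigma_m$ is supported on the minimizers of $P\mapsto\mathbb E[c_P(f)\mid m]+r_{mP}$. This strategy is an $\epsilon$-BRUE.
2. If $g$ is the flow of an $\epsilon$-BRUE and $f$ that of any strategy, then $\mathbb E[\Psi(g)]\le\mathbb E\langle c(g),f\rangle+\epsilon$.
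3. UE exist, and all have the same expected social cost.

### 2.3 The planner's loss

Let $\Psi_\epsilon(S)$ be the supremum of the expected social cost over the $\epsilon$-BRUE of $S$. The planner's value is
$$
V_\epsilon=\inf_S\Psi_\epsilon(S),
$$
and we study the *loss* $V_\epsilon-V_0\ge0$. Note that the scheme may be tailored to $\epsilon$.

Our benchmark is the bound of Massicot and Langbort (2024, Section 3.2), applied at each posterior: on parallel roads, every public scheme satisfies
$$
\Psi_\epsilon(S)\le\Psi_0(S)+\epsilon .\tag{1}
$$
For private schemes, the usual variational argument (see Cheng and Jiang, 2026, Lemma 2.2) yields only a square root.

**Proposition 4.** Suppose all slopes are at most $L$ and all routes have at most $n$ edges. Then every scheme satisfies $\Psi_\epsilon(S)\le\Psi_0(S)+\epsilon+\sqrt{nL\epsilon}$. In particular, $V_\epsilon-V_0\le\epsilon+\sqrt{nL\epsilon}$.

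## 3. Information provision on two roads

In this section the network consists of two parallel roads. We write $x$ for the flow on road 1 and $D(x)=c_1(x)-c_2(1-x)$. Definition 1 then says that the slopes of $D$ lie in $[2k,2\kappa k]$ in every state.

### 3.1 Route recommendations may be fragile

Call a scheme *$\epsilon$-direct* if its messages are roads and following them is an $\epsilon$-BRUE. Such schemes suffice at $\epsilon=0$. For $\epsilon>0$, all of them can be as bad, in order, as Proposition 4 allows.

**Proposition 5.** For each $\epsilon\in(0,1/12]$ there is a $1$-conditioned two-road network, with two states and affine costs of slopes at most $1$, on which every $\epsilon$-direct scheme satisfies
$$
\Psi_\epsilon(S)\ge V_\epsilon+\sqrt{\epsilon/48}-\epsilon .
$$

In this instance, the flows that can be recommended are close to an even split, so the two recommendations carry almost the same information. Drivers can ignore them at a cost of order $\epsilon$ to themselves and of order $\sqrt\epsilon$ to the crowd.

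### 3.2 A public announcement and one private bit

The remedy is to produce the same flows with messages that overlap as little as possible.

**Definition 6.** A *cell* is a scheme, for some prior on $\Omega$, that either has a single message or has the shares below, where $t_1,t_2>0$ and $t_1+t_2=1$. Scenarios 1 and 2 may be absent.

| | scenario 0 | scenario 1 | scenario 2 |
|---|---|---|---|
| message 1 | $t_1$ | $1$ | $0$ |
| message 2 | $t_2$ | $0$ | $1$ |

A scheme is *cellular* if it is a finite mixture of cells in which each message also identifies its cell.

A cellular scheme thus announces a cell publicly, then sends at most one private bit. Cellular schemes lose nothing against exact time-minimizers.

**Lemma 7.** On two roads, for every scheme and every UE of it, some cellular scheme has a UE with the same joint law of state and flow.

The proof splits the law into extreme rays of the cone defined by the two obedience inequalities. Each ray involves at most three scenarios. It is implemented by messages that either reveal a scenario or pool two scenarios so as to leave drivers indifferent. Pairwise pooling also appears in single-receiver persuasion (Kolotilin et al., 2025). Here its purpose is the following stability property.

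**Lemma 8.** Consider a cell on a $\kappa$-conditioned two-road network. If $x$ and $x'$ are the flows of a UE and of an $\epsilon$-BRUE, then
$$
\mathbb E\,|D(x')-D(x)|\le\Big(\frac{\sqrt\kappa}4+3\Big)\epsilon .
$$

The bound is uniform in the probabilities and shares of the cell, however small they are. It leads to our first main result.

**Theorem 9.** Let $S$ be any scheme on a $\kappa$-conditioned two-road network. There is a cellular scheme $S'$, with at most $|\Omega|$ cells, such that for all $\epsilon\ge0$,
$$
\Psi_\epsilon(S')\le\Psi_0(S)+\Big(\frac{\sqrt\kappa}4+4\Big)\epsilon .
$$
In particular, $V_\epsilon-V_0\le(\sqrt\kappa/4+4)\epsilon$.

The planner can therefore solve the design problem for exact drivers and then rewrite the solution in cells. The rewriting uses neither $\epsilon$ nor $\kappa$.

### 3.3 Sharpness of the factor

In view of (1), one may hope that a better scheme removes the dependence on $\kappa$. In fact, no scheme improves even the leading constant.

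**Proposition 10.** Let $\kappa\ge4$. Consider two equally likely states, with costs $(c_1,c_2)=(\kappa,\kappa x)$ in state 0 and $(x,2)$ in state 1, where $x$ stands for each road's own flow. This network is $\kappa$-conditioned, and for all $\epsilon\in[0,2]$,
$$
V_\epsilon-V_0\ge\Big(\frac{\sqrt\kappa}4-\frac12\Big)\epsilon .
$$

## 4. Information provision on three routes

### 4.1 Unboundedness of the factor

Our second main result shows that Theorem 9 does not extend to a third route.

**Theorem 11.** Let $M\ge1$.

1. For all $N\ge3$ and $h\in(0,1)$, there is a network of $N$ parallel roads, with four states and piecewise affine costs of slopes in $[1-h,1+h]$, such that
$$
V_\epsilon-V_0\ge M\epsilon\quad\text{for all }0\le\epsilon\le\Big(\frac h{700M}\Big)^2 .
$$
2. There is a Wheatstone network, with two states and affine costs whose slopes lie in $[6/7,22/7]$ and do not depend on the state, such that
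$$
V_\epsilon-V_0\ge M\epsilon\quad\text{for all }0\le\epsilon\le\Big(\frac1{200M}\Big)^2 .
$$

Each network is fixed as $\epsilon$ vanishes, so even the first-order coefficient of the loss is unbounded over these classes.

We may instead fix a small $\epsilon$ and take $M$ as large as the theorem allows. Together with Proposition 4, this places the worst loss over the first class between $h\sqrt\epsilon/700$ and $\epsilon+\sqrt{2\epsilon}$. Over the second class it lies between $\sqrt\epsilon/200$ and $\epsilon+\sqrt{10\epsilon}$. The exponent $1/2$ is thus exact.

For parallel roads, where the public factor is at most $1$ by (1), the results combine as follows.

**Corollary 12.** Let $\Lambda_N(\kappa)$ be the supremum of $(V_\epsilon-V_0)/\epsilon$ over $\epsilon>0$ and $\kappa$-conditioned networks of $N$ parallel roads. Then
$$
\frac{\sqrt\kappa}4-\frac12\le\Lambda_2(\kappa)\le\frac{\sqrt\kappa}4+4\quad\text{for }\kappa\ge1,
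$$
whereas $\Lambda_N(\kappa)=\infty$ for all $N\ge3$ and $\kappa>1$.

### 4.2 Faint messages may be ignored

Both instances rely on one mechanism. Routes 1 and 2 are nearly identical. During an *incident*, both are slow and one has a small advantage, of order $\eta$. The planner uses this advantage to tilt traffic between them, which lowers the social cost by order $\eta$.

Route 3, however, is much faster during an incident. A driver therefore stays on routes 1 and 2 only if she gives the incident a probability of order $\eta$, unless the planner pays to congest route 3 at other times. Her expected advantage is then of order $\eta^2$, and a tolerance of that order lets her disregard it.

The next lemma makes this precise for all schemes at once. For a network with three routes, put
$$
T=f_1+f_2,\qquad y=f_1-f_2,\qquad u=\frac{c_1-c_2}2,\qquad s=c_3-\frac{c_1+c_2}2,
$$
where $c_1,c_2,c_3$ are the route costs at $f$.

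**Lemma 13.** Let $R\subset\Omega$, $A>0$ and $\eta\in(0,1/2]$. Let $\chi\colon\Omega\to[-1,1]$ vanish outside $R$, and let $\ell\ge0$ be a function of flow and state. Suppose that, for all flows,
$$
s\le-1\ \text{ on }R,\qquad s\le A\eta+\ell\ \text{ outside }R .
$$
Then for all $\tau\in[0,1]$, every scheme has a $4A\tau\eta^2$-BRUE whose flow satisfies
$$
\mathbb E\big[y(u+\tau\eta\chi)-2\tau\eta\ell\big]\le0 .\tag{2}
$$

### 4.3 The two instances

**Example 14 (three parallel roads).** Given $M$ and $h$, set
$$
H=96M,\quad \eta=\frac h{24H},\quad p=\frac{H\eta}{H+3},\quad v=\sqrt{2\eta p-p^2},\quad \beta=3Hv .
$$
Then $p,v\le\eta$ and $\beta\le h/8$. Let $\phi(x)$ be $x-1/3$ truncated to $[-\eta,\eta]$. There are four equally likely states, each made of a regime and a sign $\xi=\pm1$. The costs are as follows.

| | road 1 | road 2 | road 3 |
|---|---|---|---|
| normal | $1+x+\xi\beta\phi(x)$ | $1+x-\xi\beta\phi(x)$ | $1+2\eta+x+h\lvert x-1/3\rvert$ |
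| incident | $2+x-\xi\eta$ | $2+x+\xi\eta$ | $x$ |

In the normal regime, the planner gains by shifting traffic away from whichever of roads 1 and 2 is locally steeper.

The next example shows that the phenomenon requires neither kinks nor uncertain slopes.

**Example 15 (Wheatstone network).** The vertices are $o,a,b,d$, and routes 1, 2 and 3 are $oad$, $obd$ and $oabd$. Set
$$
\beta=\frac17,\qquad \Gamma=120M,\qquad \eta=\frac1{7\Gamma+29}.
$$
An incident, with indicator $\chi$, occurs with probability $1/2$. The costs are
$$
\begin{aligned}
&c_{oa}=(3-\beta)x, &&c_{ad}=(1-\beta)x+1+\beta+(7-\eta)\chi,\\
&c_{bd}=(3+\beta)x, &&c_{ob}=(1+\beta)x+1-\beta+(7+\eta)\chi,\\
&c_{ab}=x+5\eta(1-\chi).
\end{aligned}
$$
During an incident, the planner gains by diverting a few drivers from route 3 to route 1, which avoids the steepest edge $bd$.

## 5. Conclusion

We have studied how much of the value of private signals survives a small indifference band. On two well-conditioned roads the loss is linear, with factor $\sqrt\kappa/4+O(1)$, provided the planner changes the form of the messages. Two schemes that induce the same flows from exact drivers can thus differ greatly in robustness. With three routes, the outside option limits how informative a message can be, and no change of messages restores a uniform linear bound. Private signals remain at least as good as public ones, which they include. It is their additional benefit that is fragile.

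Some cases remain open. Example 14 uses nonlinear costs and Example 15 uses shared edges, so we have not settled three or more parallel roads with affine costs. We also do not know what happens for two-road stages placed in series, nor the exact additive term in $\Lambda_2(\kappa)$.

## Appendix A. Proofs

**Proof of Lemma 3.** For part 1, minimize
$$
\mathbb E[\Phi(f)]+\sum_{m,P}w_mr_{mP}\sigma_{mP}
$$
over the compact set of strategies. The partial derivative in $\sigma_{mP}$ is $w_m(\mathbb E[c_P(f)\mid m]+r_{mP})$. At a minimizer, each $\sigma_m$ is supported on the routes where this derivative is least. The bound on the biases then makes $\sigma$ an $\epsilon$-BRUE.

For part 2, let $\sigma'$ and $\sigma$ induce $g$ and $f$. For each $m$,
$$
\sum_P\sigma'_{mP}\,\mathbb E[c_P(g)\mid m]\le\sum_P\sigma_{mP}\,\mathbb E[c_P(g)\mid m]+\epsilon .
$$
Multiply by $w_m$ and sum over $m$.

For part 3, existence is part 1 with zero biases. If $f$ is a UE flow and $g$ an $\epsilon$-BRUE flow, applying part 2 in both directions gives
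$$
\mathbb E\langle c(g)-c(f),g-f\rangle\le\epsilon .\tag{3}
$$
Every edge contributes a nonnegative term, so $\epsilon=0$ forces $c(g)=c(f)$. Part 2 then gives $\mathbb E[\Psi(g)]\le\mathbb E[\Psi(f)]$, and equality follows by symmetry. ∎

**Proof of Proposition 4.** With $f,g$ as in (3), the bound on the slopes gives $\mathbb E\|c(g)-c(f)\|^2\le L\epsilon$. Moreover $\|f\|^2\le\sum_ef_e\le n$. By Lemma 3(2),
$$
\mathbb E[\Psi(g)]\le\mathbb E[\Psi(f)]+\mathbb E\langle c(g)-c(f),f\rangle+\epsilon ,\tag{4}
$$
and the Cauchy–Schwarz inequality bounds the middle term by $\sqrt{nL\epsilon}$. ∎

**Proof of Proposition 5.** Let $\eta=\sqrt{\epsilon/12}\le1/12$, and let the state $\xi=\pm1$ be uniform. When $\xi=1$, road 1 has constant cost $1/2-\eta$ and road 2 has cost equal to its flow. When $\xi=-1$, the roads are exchanged. Thus $D(x)=x-1/2-\xi\eta$, and the network is $1$-conditioned. Full revelation has UE cost $1/2-\eta$, so (1) gives $V_\epsilon\le1/2-\eta+\epsilon$.

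Take an $\epsilon$-direct scheme and write $q_1=1/2+z$ and $q_2=1/2-z$. Since following the messages is an $\epsilon$-BRUE,
$$
\mathbb E[q_1(z-\xi\eta)]\le\epsilon\,\mathbb E[q_1],\qquad -\mathbb E[q_2(z-\xi\eta)]\le\epsilon\,\mathbb E[q_2].
$$
Adding these gives $\mathbb E[z^2]-\eta\,\mathbb E[\xi z]\le6\eta^2$. Hence $Y=\mathbb E[z^2]^{1/2}$ satisfies $Y^2-\eta Y\le6\eta^2$, so $Y\le3\eta$. Both messages therefore have $w_m\ge1/2-Y\ge1/4$, and
$$
|\mathbb E[\xi\mid m]|=|\mathbb E[\xi z]|/w_m\le12\eta .
$$
Now let all drivers split evenly, whatever their message. Then $D=-\xi\eta$, so $|\mathbb E[D\mid m]|\le12\eta^2=\epsilon$. This strategy is an $\epsilon$-BRUE, and its cost is $1/2-\eta/2\ge V_\epsilon+\eta/2-\epsilon$. ∎

**Proof of Lemma 7.** Let $\Theta$ be the set of scenarios. Let $x_\theta$ be the UE flow on road 1, and $D_\theta$ the value of $D(x_\theta)$ in state $\omega_\theta$. Summing the equilibrium conditions over messages shows that $\pi$ belongs to the cone
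$$
\mathcal K=\Big\{\rho\in\mathbb R_+^\Theta:\ \sum_\theta\rho_\theta x_\theta D_\theta\le0\le\sum_\theta\rho_\theta(1-x_\theta)D_\theta\Big\}.
$$
We call the two displayed inequalities the obedience inequalities. The cone is pointed and polyhedral, so $\pi$ is a finite mixture of probability vectors $\rho$ that span extreme rays. It suffices to find, for each such $\rho$, a cell with scenario probabilities $\rho$ and a UE with flows $x_\theta$.

An extreme ray makes at least $|\Theta|-1$ of the defining inequalities tight. So if $\rho$ has $j$ scenarios in its support, at least $j-1$ obedience inequalities are tight, and $j\le3$.

If $j=1$, the obedience inequalities say that $x_\theta$ is a UE in state $\omega_\theta$. A single message suffices.

Suppose $j\ge2$. No scenario in the support has $D_\theta=0$, since its mass could then be split off within $\mathcal K$. Nor can all the $D_\theta$ have the same sign. Indeed, obedience would then put all drivers on the faster road in each scenario, and each point mass would belong to $\mathcal K$. Hence both signs occur.

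If $j=2$, exchange the roads if necessary so that $\sum\rho_\theta x_\theta D_\theta=0$. The other inequality then gives $\sum\rho_\theta D_\theta\ge0$. Label the scenarios so that $D_0>0>D_1$. These two relations read
$$
t_1:=-\frac{\rho_1D_1}{\rho_0D_0}\in(0,1],\qquad x_0=t_1x_1 .
$$
Send message 1 to everyone in scenario 1 and to a share $t_1$ in scenario 0. Its recipients are indifferent, and we let a share $x_1$ of them take road 1. The remaining drivers, if any, receive message 2. They learn that the scenario is 0 and take road 2, which is faster. This is a UE of a cell, with the required flows.

If $j=3$, both inequalities are tight, so $\sum\rho_\theta D_\theta=\sum\rho_\theta x_\theta D_\theta=0$. Label as 0 the scenario whose sign differs from the other two, and put $t_i=-\rho_iD_i/(\rho_0D_0)>0$ for $i=1,2$. Then
$$
t_1+t_2=1,\qquad x_0=t_1x_1+t_2x_2 .
$$
With the shares of Definition 6, both messages leave drivers indifferent. Letting a share $x_i$ of the recipients of message $i$ take road 1 gives the required UE. ∎

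**Proof of Lemma 8.** Put $\delta=D(x')-D(x)$. Let $\alpha_i$ be the change, from the UE to the $\epsilon$-BRUE, in the share of recipients of message $i$ who take road 1. If $\alpha_i>0$, these drivers use road 2 in the UE and road 1 in the $\epsilon$-BRUE. Hence $\mathbb E[D(x)\mid i]\ge0$ and $\mathbb E[D(x')\mid i]\le\epsilon$. Together with the symmetric case, this gives
$$
\alpha_i>0\Rightarrow\mathbb E[\delta\mid i]\le\epsilon,\qquad \alpha_i<0\Rightarrow\mathbb E[\delta\mid i]\ge-\epsilon .\tag{5}
$$
With a single message, $\delta$ has the sign of $\alpha_1$ in all scenarios, so $\mathbb E|\delta|\le\epsilon$.

With two messages, the flow changes in the three scenarios are
$$
z_0=t_1\alpha_1+t_2\alpha_2,\qquad z_1=\alpha_1,\qquad z_2=\alpha_2 .
$$
Put $X_j=\pi_j|\delta_j|$, with $\pi_j=X_j=0$ for an absent scenario. We must bound $X_0+X_1+X_2$. By Definition 1, $\delta_j$ has the sign of $z_j$, and
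$$
2k\pi_j|z_j|\le X_j\le2\kappa k\pi_j|z_j| .\tag{6}
$$
Exchanging the roads and then the messages if necessary, assume $z_0\ge0$ and $\alpha_1\ge\alpha_2$. Since $w_i=t_i\pi_0+\pi_i$, (5) gives
$$
\alpha_i>0\Rightarrow t_iX_0+X_i\le\epsilon w_i,\qquad \alpha_i\le0\Rightarrow X_i\le t_iX_0+\epsilon w_i ,\tag{7}
$$
where the case $\alpha_i=0$ is trivial. If $z_0=0$ or $\alpha_2>0$, summing (7) gives $\mathbb E|\delta|\le\epsilon$. We may therefore assume $z_0>0$ and $\alpha_1>0\ge\alpha_2$.

Let $U=X_0-\epsilon\pi_0$. If $U\le0$, then (7) gives $\mathbb E|\delta|\le2X_0+\epsilon\le3\epsilon$. Suppose $U>0$, and put $W=\min(X_2,t_2U)$. From (7),
$$
t_1U+X_1\le\epsilon\pi_1,\qquad X_2\le W+\epsilon(2\pi_0+\pi_2).
$$
It follows that $\pi_1>0$, that $t_1UX_1\le\epsilon^2\pi_1^2/4$, and that
$$
\mathbb E|\delta|\le U+W+3\epsilon .
$$
It remains to bound $U+W$. The upper bound in (6) gives
$$
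U^2\le UX_0\le2\kappa k\,U\pi_0z_0,\qquad W^2\le t_2UX_2\le2\kappa k\,U\pi_2t_2|\alpha_2| .
$$
We now apply the Cauchy–Schwarz inequality, the identity $z_0+t_2|\alpha_2|=t_1\alpha_1$, and the lower bound in (6):
$$
(U+W)^2\le2\kappa k\,U(\pi_0+\pi_2)\,t_1\alpha_1
\le\kappa\,\frac{1-\pi_1}{\pi_1}\,t_1UX_1
\le\frac{\kappa\,\pi_1(1-\pi_1)}4\,\epsilon^2\le\frac{\kappa\epsilon^2}{16}.
$$
This proves the lemma. ∎

**Proof of Theorem 9.** Lemma 7 provides cells with priors $\nu_j$ and UE costs $C_j$, and weights $\lambda_j\ge0$, such that $\sum\lambda_j\nu_j=\nu$ and $\sum\lambda_jC_j=\Psi_0(S)$. Minimize $\sum\lambda_jC_j$ over $\lambda\ge0$, subject to the $|\Omega|$ equations $\sum\lambda_j\nu_j=\nu$. An optimal vertex uses at most $|\Omega|$ cells. It defines a cellular scheme $S'$ with $\Psi_0(S')\le\Psi_0(S)$.

An $\epsilon$-BRUE $g$ of $S'$ restricts to an $\epsilon$-BRUE of each cell, and likewise for a UE $f$. From $f$ to $g$, the costs of the two roads move in opposite directions. Hence, with $\delta$ as in the previous proof,
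$$
\langle c(g)-c(f),f\rangle\le\sum_{e=1,2}|c_e(g_e)-c_e(f_e)|=|\delta| .
$$
The claim follows from (4) and Lemma 8, averaged over cells. Taking the infimum over $S$ gives the bound on $V_\epsilon$. ∎

**Proof of Proposition 10.** Let $x$ be the flow on road 1. In state 0, $D=\kappa x$ and $\Psi=\kappa(1-x+x^2)$. In state 1, $D=x-2$ and $\Psi=1+(1-x)^2$. In particular, the network is $\kappa$-conditioned.

Recommend road 1 to a share $1/\sqrt\kappa$ in state 0 and to everyone in state 1, and road 2 to the others. Drivers sent to road 1 are indifferent, since $\mathbb E[xD]=0$. Drivers sent to road 2 know that it is faster. Hence
$$
2V_0\le\kappa-\sqrt\kappa+2 .
$$
Given any scheme, apply Lemma 3(1) with bias $\epsilon$ on road 1 and $0$ on road 2. The resulting $\epsilon$-BRUE satisfies $\mathbb E[x(D+\epsilon)]\le0$. Put $\gamma=1-\epsilon/2$ and $Y=\mathbb E[x^2\mid\omega=0]^{1/2}$. Then
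$$
\kappa Y^2\le\mathbb E[x(2-\epsilon-x)\mid\omega=1]\le\gamma^2 ,
$$
so $Y\le\gamma/\sqrt\kappa\le1/2$. Since $1-Y+Y^2$ decreases on $[0,1/2]$,
$$
2\,\mathbb E[\Psi]\ge\kappa(1-Y+Y^2)+1\ge\kappa-\gamma\sqrt\kappa+\gamma^2+1 .
$$
Therefore $2(V_\epsilon-V_0)\ge(1-\gamma)\sqrt\kappa+\gamma^2-1\ge\epsilon\sqrt\kappa/2-\epsilon$. ∎

**Proof of Lemma 13.** Call a message *faint* if $\mathbb E[\mathbf 1_R\mid m]\le2A\eta$, and *strong* otherwise. Give strong messages no bias, and give faint messages the biases
$$
(r_{m1},r_{m2},r_{m3})=\tau\eta\,\mathbb E[\chi\mid m]\,(1,-1,0).
$$
These differ by at most $4A\tau\eta^2$, so Lemma 3(1) provides a $4A\tau\eta^2$-BRUE $\sigma$. Split its flow as $f=f'+f''$, the contributions of faint and strong messages. Split $y$ and $T$ accordingly.

If $\sigma_{m1}>\sigma_{m2}$, then route 1 minimizes the biased cost given $m$. The same holds with routes 1 and 2 exchanged. Summing over each class of messages gives
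$$
\mathbb E[y'(u+\tau\eta\chi)]\le0,\qquad Z:=-\mathbb E[y''u]\ge0 .
$$
Put $\mu=\mathbb E[T''\mathbf 1_R]$. Since $|y''\chi|\le T''\mathbf 1_R$, we obtain
$$
\mathbb E[y(u+\tau\eta\chi)]\le\tau\eta\mu-Z .\tag{8}
$$
Drivers who take route 1 or 2 after a strong message do not prefer route 3. Hence
$$
0\le\mathbb E[f_1''(c_3-c_1)+f_2''(c_3-c_2)]=\mathbb E[T''s]+Z .
$$
By the definition of strong messages, $\mu\ge2A\eta\,\mathbb E[T'']$. The hypotheses on $s$ and the bound $T''\le1$ then give
$$
\mathbb E[T''s]\le-\mu+A\eta\,\mathbb E[T'']+\mathbb E[\ell]\le-\mu/2+\mathbb E[\ell].
$$
Thus $\mu\le2\,\mathbb E[\ell]+2Z$. Substituting in (8) and using $2\tau\eta\le1$ proves (2). ∎

**Proof of Theorem 11(1).** We use Example 14. Its costs never exceed $3+\eta$, so additional roads of cost $4+x$ are never used in the stated range of $\epsilon$ and leave the equilibria unchanged. It therefore suffices to treat $N=3$.

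*Social cost.* Put $z=f_3-1/3$ and $\phi_i=\phi(f_i)$. In the normal regime,
$$
u=\frac y2+\frac{\xi\beta}2(\phi_1+\phi_2),\qquad
s=2\eta+\frac32z+h|z|-\frac{\xi\beta}2(\phi_1-\phi_2)\le3\eta+\frac52|z|,
$$
$$
\Psi=\frac43+\frac{2\eta}3+2\eta z+\frac32z^2+h\Big(\frac13+z\Big)|z|+\frac{\xi\beta T}2(\phi_1-\phi_2)+yu .\tag{9}
$$
During an incident,
$$
u=\frac y2-\xi\eta,\qquad s=-1-\frac32T,\qquad \Psi=1+\frac32T^2+yu .\tag{10}
$$

*Upper bound on $V_0$.* In the normal regime, recommend the roads in shares $(1/3-\xi v/2,\ 1/3+\xi v/2,\ 1/3)$. The costs are then
$$
\Big(\frac43-\frac{(\xi+\beta)v}2,\ \ \frac43+\frac{(\xi-\beta)v}2,\ \ \frac43+2\eta\Big).
$$
During an incident, recommend $(p,0,1-p)$ if $\xi=1$ and $(0,p,1-p)$ if $\xi=-1$. Using $p,v\le\eta$, we find
$$
\begin{aligned}
4\,\mathbb E[f_1(c_2-c_1)]&=-v^2+p(2\eta-p)=0,\\
4\,\mathbb E[f_1(c_3-c_1)]&\ge\tfrac43\eta-\tfrac12v^2-p(1+2p-\eta)\ge\tfrac13\eta-\tfrac32\eta^2>0,\\
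4\,\mathbb E[f_3(c_1-c_3)]&\ge-2\eta+2(1-\eta)^2>0 .
\end{aligned}
$$
The other three inequalities follow by symmetry, so following the recommendations is a UE. Its cost is $4/3+2\eta/3-Hv^2+v^2/2$ in the normal regime and $1+3p^2/2-v^2/2$ during an incident. By the definitions of $p$ and $v$,
$$
2V_0\le B+1-\frac{H^2\eta^2}{2(H+3)},\qquad\text{where } B=\frac43+\frac{2\eta}3-\frac{Hv^2}2 .\tag{11}
$$

*Lower bound on $V_\epsilon$.* Since $(h/(700M))^2\le12\eta^2$, we can write $\epsilon=12\tau\eta^2$ with $\tau\in[0,1]$. Apply Lemma 13 with $R$ the incident, $A=3$, $\chi=\xi\mathbf 1_R$ and $\ell=\frac52|z|(1-\mathbf 1_R)$. Every scheme then has an $\epsilon$-BRUE with $\mathbb E[\Psi]\ge\mathbb E[J]$, where
$$
J=\Psi+(H-1)\big(y(u+\tau\eta\chi)-2\tau\eta\ell\big).
$$
We bound $J$ from below at every flow.

In the normal regime, we have $|\phi_1-\phi_2|\le|y|\le1$, $T/2=1/3-z/2$ and $\frac32z^2+hz|z|\ge0$. So (9) gives
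$$
J\ge\frac43+\frac{2\eta}3+\Big(\frac h3-2\eta-\frac\beta2-5H\eta\Big)|z|+Hyu-\frac\beta3|y| .
$$
The numbers $\phi_1$ and $-\phi_2$ are the truncations of $(y-z)/2$ and $(y+z)/2$. Hence $\zeta=H|\phi_1+\phi_2|/2$ satisfies both $\zeta\le H|z|/2$ and $\zeta\le H\eta\le1/3$. It follows that
$$
\begin{aligned}
Hyu-\frac\beta3|y|&\ge\frac H2y^2-\beta\Big(\frac13+\zeta\Big)|y|\ge-\frac{\beta^2}{2H}\Big(\frac13+\zeta\Big)^2\\
&\ge-\frac{\beta^2}{2H}\Big(\frac19+\zeta\Big)\ge-\frac{Hv^2}2-\frac{\beta^2}4|z| .
\end{aligned}
$$
The total coefficient of $|z|$ is at least $h\big(\frac13-\frac1{1152}-\frac1{16}-\frac5{24}-\frac1{256}\big)>0$. Thus $J\ge B$ in the normal regime.

During an incident, put $H_\tau=H-(H-1)\tau$. By (10) and $T\ge|y|$,
$$
J=1+\frac32T^2+\frac H2y^2-H_\tau\eta\,\xi y\ge1-\frac{H_\tau^2\eta^2}{2(H+3)} .
$$
Comparing these two bounds with (11) yields
$$
V_\epsilon-V_0\ge\frac{(H^2-H_\tau^2)\eta^2}{4(H+3)}\ge\frac{H(H-1)\tau\eta^2}{4(H+3)}\ge\frac{H\tau\eta^2}8=M\epsilon .
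$$
This proves part 1. ∎

**Proof of Theorem 11(2).** In Example 15, the route costs are
$$
\begin{aligned}
c_1&=4-T+2y-\beta y+(7-\eta)\chi,\\
c_2&=4-T-2y-\beta y+(7+\eta)\chi,\\
c_3&=7-4T-\beta y+5\eta(1-\chi).
\end{aligned}
$$
Thus $u=2y-\eta\chi$. Using $\Psi=c_3-Ts+yu$, we find
$$
\begin{aligned}
\chi=0:&\quad s=3f_3+5\eta, &&\Psi=3+(1+5\eta)f_3+3f_3^2-\beta y+2y^2,\\
\chi=1:&\quad s=-4-3T, &&\Psi=7+3T^2-\beta y+y(2y-\eta).
\end{aligned}
$$
Put $K=5+2\Gamma+2\beta$. The choice of $\eta$ gives $\beta=(\Gamma+4+\beta)\eta$, or equivalently $2\beta=(K+3)\eta$.

*Upper bound on $V_0$.* Recommend the routes in shares $(1/2,1/2,0)$ if $\chi=0$ and $(\eta/2,0,1-\eta/2)$ if $\chi=1$. Then $u=0$ in both states. Routes 2 and 3 are recommended only when they are fastest. For route 1,
$$
2\,\mathbb E[f_1s]=\frac{5\eta}2-\frac\eta2\Big(4+\frac{3\eta}2\Big)>0 .
$$
Following the recommendations is therefore a UE, and
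$$
2V_0\le10+\frac34\eta^2-\frac{\beta\eta}2=10-\frac{K\eta^2}4 .\tag{12}
$$

*Lower bound on $V_\epsilon$.* Since $\eta\ge1/(869M)$, we have $(200M)^{-2}\le20\eta^2$. So we can write $\epsilon=20\tau\eta^2$ with $\tau\in[0,1]$. Apply Lemma 13 with $R$ the incident, $A=5$ and $\ell=3f_3(1-\chi)$. Every $\epsilon$-BRUE also satisfies $\mathbb E[f_1u]\le\epsilon/2$. Hence every scheme has an $\epsilon$-BRUE with $\mathbb E[\Psi]\ge\mathbb E[J]-\beta\epsilon/2$, where
$$
J=\Psi+\Gamma\big(y(u+\tau\eta\chi)-2\tau\eta\ell\big)+\frac\beta2(T+y)u .
$$
When $\chi=0$, we drop nonnegative terms and use $\Gamma\eta\le1/7$ to get
$$
J\ge3+f_3(1-\beta y-6\Gamma\eta)\ge3 .
$$
When $\chi=1$, $J$ is a convex function of $(T,y)$, because its quadratic part is $3T^2+\beta Ty+(2+2\Gamma+\beta)y^2$. On the line $T=y$, it equals
$$
7+Ky^2-(K-\Gamma\tau)\eta y .
$$
This expression is least at $y^*=(K-\Gamma\tau)\eta/(2K)$, and $y^*\ge\eta/4$ since $\Gamma\le K/2$. At that point,
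$$
\frac{\partial J}{\partial T}=6y^*+\frac\beta2(2y^*-\eta)>0 .
$$
So $(y^*,y^*)$ minimizes $J$ over the half-plane $T\ge y$, which contains all flows. Consequently,
$$
J\ge7-\frac{(K-\Gamma\tau)^2\eta^2}{4K}\ge7-\frac{K\eta^2}4+\frac38\Gamma\tau\eta^2 .
$$
Comparing with (12) yields
$$
V_\epsilon-V_0\ge\frac3{16}\Gamma\tau\eta^2-\frac\epsilon{14}=\Big(\frac98M-\frac1{14}\Big)\epsilon\ge M\epsilon .
$$
This proves part 2. ∎

**Proof of Corollary 12.** The bounds on $\Lambda_2$ follow from Theorem 9 and Proposition 10. The lower bound is trivial for $\kappa<4$, since $V_\epsilon\ge V_0$. For $N\ge3$ and $\kappa>1$, apply Theorem 11(1) with $h=(\kappa-1)/(\kappa+1)$ and let $M$ tend to infinity. ∎
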